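\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sign}

\title{How Far Closedness Criteria Can Be Removed from Farkas' Lemma for Two-Sided Infinite Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dinh, Goberna and Volle characterized, by closedness criteria, the Farkas lemma with finitely supported multipliers for two-sided systems such as $g\le x\le g+\varepsilon$. We determine when these criteria hold automatically. Let $T$ be a compact connected metric space with more than one point, and let $X$ be a finite-dimensional subspace of $\C(T)$. For a given linear objective, Farkas' lemma holds on every feasible band with $g$ continuous and $\varepsilon>0$ if and only if the objective lies in the span of every minimal dependent set of point evaluations. For any other objective, the band can be chosen so that approximate multipliers blow up at least at a prescribed rate. If $\dim X\ge2$, one nonzero objective of the first kind forces $T$ to contain a free arc, and two independent ones force $T$ to be an arc or a circle. This sharpens Mairhuber's theorem for such $T$. Consequently, the criteria are superfluous for polynomials of one variable, while on a cube of dimension at least two they cannot be dropped for any nonzero objective and any $X$ with $\dim X\ge2$. For polynomials on such a cube, the lemma holds in every degree for a generic continuous $g$. However, given a nonzero objective, it fails at the least feasible width in infinitely many degrees for a generic $g$ of class $\C^k$, $k\ge2$.
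\end{abstract}

\section{Introduction}

We begin with the problem that closes the paper of Dinh, Goberna and Volle \cite{DGV}. Given $g\in\C([0,1])$ and $\varepsilon>0$, consider the polynomials of degree less than $n$ that lie between $g$ and $g+\varepsilon$. A lower bound for their integrals can be certified by an exact quadrature rule, applied to $g$ at the nodes of positive weight and to $g+\varepsilon$ at the nodes of negative weight. According to \cite[Section 6.2]{DGV}, a valid bound has such a certificate exactly when a certain cone is closed regarding a certain point.

For feasible bands this condition is always satisfied (Corollary \ref{cor:one} below). In two variables it is not. On the unit square, with
\[
g(\xi,y)=(8\xi^2-8\xi+1)(1-y^2/2),\qquad \varepsilon=2,
\]
the only affine function in the band is the constant $1$, and yet no cubature rule certifies the bound $1$ for the integral (Proposition \ref{prop:example}). We show that no other choice of approximating space or objective avoids such failures on the square, apart from trivial choices.

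To be precise, let $T$ be a \emph{continuum}, by which we mean a compact connected metric space with more than one point. Let $X$ be a real locally convex Hausdorff space with dual $X'$, and let $\mathbb A:X\to\C(T)$ be a continuous linear operator, where $\C(T)$ has the uniform norm. We write $x(t)=(\mathbb Ax)(t)=\langle a_t,x\rangle$, so that $a_t\in X'$. A \emph{band} is a pair $(g,\varepsilon)$ with $g\in\C(T)$ and $\varepsilon>0$. It is \emph{feasible} if
\[
B(g,\varepsilon):=\{x\in X:\ g(t)\le x(t)\le g(t)+\varepsilon,\ t\in T\}
\]
is nonempty, and \emph{strictly feasible} if some $x$ satisfies all these inequalities strictly. Denote by $\R^{(T)}$ the space of finitely supported real functions on $T$, and put $\mu_t^\pm=\max\{\pm\mu_t,0\}$. Given $c\in X'$ and $r\in\R$, we compare the statements

\medskip
$(\mathcal A)$\quad $x\in B(g,\varepsilon)\ \Longrightarrow\ \langle c,x\rangle\ge r$,

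\smallskip
$(\mathcal B)$\quad $\exists\mu\in\R^{(T)}$ such that $\sum_t\mu_ta_t=c$ and $\sum_t\big(\mu_tg(t)-\varepsilon\mu_t^-\big)\ge r$.

\medskip\noindent
The second always implies the first. We say that \emph{Farkas' lemma holds for $(g,\varepsilon,c)$} if they are equivalent for every $r\in\R$. We call the objective $c$ \emph{universal} if this is so for every feasible band.

A set $U$ is \emph{closed regarding} a set $V$ if $\overline U\cap V=U\cap V$ \cite{Bot}. For a feasible band, it follows from \cite[Sections 3 and 4]{DGV} that $(\mathcal A)\Longleftrightarrow(\mathcal B)$ if and only if the cone
\[
K(g,\varepsilon):=\Big\{\Big(\sum_t\lambda_ta_t,\ \sum_t\big(\lambda_tg(t)+\varepsilon\lambda_t^+\big)\Big):\lambda\in\R^{(T)}\Big\}+\{0\}\times\R_+
\]
is $w^*$-closed regarding $\{(-c,-r)\}$. An equivalent primal criterion, in $\R^T\times\R$, is given in the same paper. So the universal objectives are those for which both criteria can be deleted.

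Characterizations of Farkas' lemma by closedness go back to \cite{JKL} and, for semi-infinite systems, to the theory presented in \cite{GL}. The recent work \cite{PTZ} replaces closedness by quantitative conditions on the data. The results closest to ours, however, belong to approximation theory. An $N$-dimensional subspace of $\C(T)$ is a \emph{Haar space} if its nonzero elements have fewer than $N$ zeros. These are the spaces in which best approximations are always unique \cite{Haar}, and they are then strongly unique \cite{NS}. For non-Haar spaces on an interval, McLaughlin and Somers \cite{MS} constructed unique best approximations that are not strongly unique; see \cite{Li,KP} for later developments. By the theorem of Mairhuber \cite{Mai} and Curtis \cite{Cur}, a Haar space of dimension at least two exists only on subsets of a circle, up to homeomorphism.

Those results concern the whole approximant, that is, all objectives at once. In our terms, they account for the failure of Farkas' lemma for \emph{some} objective. The pointwise criteria of \cite{DGV} raise the finer question of what happens for one prescribed objective, such as the integral. To our knowledge, this question has not been answered before.

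The paper is arranged as follows. Section 2 computes the universal objectives of a finite-dimensional space and gives a lower bound for the multipliers of all the others (Theorem \ref{th:main}). Section 3 determines the continua on which a space of finite dimension at least two can have one, or two, independent universal objectives (Theorem \ref{th:top}). Section 4 treats the stable Farkas lemma in an arbitrary locally convex space (Proposition \ref{prop:stable}). Section 5 applies the results to polynomials and shows that, on cubes of dimension at least two, failure persists under $\C^2$ perturbations (Theorem \ref{th:generic}).

\section{Characterization of the universal objectives}

For $\bar x\in B(g,\varepsilon)$, the lower and upper \emph{contact sets} are
\[
T_1(\bar x)=\{t:\bar x(t)=g(t)\},\qquad T_2(\bar x)=\{t:\bar x(t)=g(t)+\varepsilon\}.
\]
They are compact and disjoint. Put
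\[
\Sigma(\bar x)=\{a_t:t\in T_1(\bar x)\}\cup\{-a_t:t\in T_2(\bar x)\}.
\]
We write $\co$ for the convex hull and $\cone$ for the convex conical hull, which always contains the origin. The first two lemmas are standard (see \cite{GL,RS}), and we include their short proofs.

\begin{lemma}\label{lem:contact}
Let $\bar x$ minimize $c$ on $B(g,\varepsilon)$. Then Farkas' lemma holds for $(g,\varepsilon,c)$ if and only if $c\in\cone\Sigma(\bar x)$.
\end{lemma}

\begin{proof}
Farkas' lemma holds if and only if $(\mathcal B)$ holds with $r=\langle c,\bar x\rangle$. If $\sum_t\mu_ta_t=c$, then
\[
\langle c,\bar x\rangle-\sum_t\big(\mu_tg(t)-\varepsilon\mu_t^-\big)
=\sum_t\mu_t^+\big(\bar x(t)-g(t)\big)+\sum_t\mu_t^-\big(g(t)+\varepsilon-\bar x(t)\big).
\]
All the terms on the right are nonnegative. They all vanish exactly when $\mu^+$ is supported in $T_1(\bar x)$ and $\mu^-$ in $T_2(\bar x)$.
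\end{proof}

In the rest of this section and in Section 3, $X$ is a subspace of $\C(T)$ of finite dimension $N\ge1$ and $\mathbb A$ is the inclusion. The evaluations $a_t$ then span $X'$ and depend continuously on $t$.

For a finite set $E\subset T$, let $L(E)=\spn\{a_t:t\in E\}$. A \emph{dependency} is a nonzero $\nu\in\R^{(T)}$ with $\sum_t\nu_ta_t=0$. A \emph{circuit} is a set that is minimal among the supports of dependencies. Every set of $N+1$ points contains a circuit, and $\dim L(E)=|E|-1$ for each circuit $E$. We introduce the subspace
\begin{equation}\label{eq:Z}
Z(X):=\bigcap\{L(E):E\text{ is a circuit}\}\subset X'.
\end{equation}
Thus $Z(X)=X'$ if and only if every circuit has $N+1$ points, that is, if and only if $X$ is a Haar space.

\begin{lemma}\label{lem:alt}
Let $\bar x\in B(g,\varepsilon)$.

{\rm(i)} If the band is strictly feasible and $\bar x$ minimizes $c$ on $B(g,\varepsilon)$, then $c\in\cone\Sigma(\bar x)$.

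{\rm(ii)} If the band is not strictly feasible, there is a dependency $\nu$ that is positive only on $T_1(\bar x)$ and negative only on $T_2(\bar x)$. Its support $E$ satisfies $L(E)\subset\cone\Sigma(\bar x)$, and all the elements of $B(g,\varepsilon)$ agree on $E$.
\end{lemma}

\begin{proof}
Write $\Sigma=\Sigma(\bar x)$, a compact set. If $\langle u,w\rangle>0$ for all $u\in\Sigma$, then $\bar x+sw$ is strictly feasible for small $s>0$, by compactness of $T$. Conversely, if $x$ is strictly feasible, then $w=x-\bar x$ has this property. By separation, the band is strictly feasible if and only if $0\notin\co\Sigma$.

(i) Since $\Sigma$ is compact and $0\notin\co\Sigma$, the set $\cone\Sigma$ is closed. If it does not contain $c$, there is $w_1\in X$ that is nonnegative on $\Sigma$ and has $\langle c,w_1\rangle<0$. Adding a small positive multiple of the above $w$, we make $w_1$ strictly positive on $\Sigma$. Then $\bar x+sw_1$ is feasible for small $s>0$, which contradicts minimality.

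(ii) The relation $0\in\co\Sigma$ gives $\nu$, which is nonzero because the contact sets are disjoint. If $\kappa$ is supported in $E$, then $\kappa+s\nu$ has the signs of $\nu$ for large $s$. Hence $\sum_t\kappa_ta_t\in\cone\Sigma$. Finally, for feasible $x$, the terms of $\sum_t\nu_t(x(t)-\bar x(t))=0$ are nonnegative, so they all vanish.
\end{proof}

The next lemma is the main step. Modulo point evaluations that do not span it, an objective outside $Z(X)$ is a limit of difference quotients taken at a point in the support of a dependency.

\begin{lemma}\label{lem:dir}
Let $c\in X'\setminus Z(X)$. There exist a dependency $\nu$ with support $E$, a finite set $F\subset T\setminus E$, a point $t_0\in E$, a sequence $t_k\to t_0$, real numbers $\gamma_k$ and a functional $e\in X'$ such that

{\rm(a)} $\nu_{t_0}\gamma_k>0$ for all $k$;

{\rm(b)} $x(t_k)/\gamma_k\to\langle e,x\rangle$ for every $x\in X$ that vanishes on $E$;

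{\rm(c)} $c\notin L(E\cup F)$ and $c-e\in L(E\cup F)$.
\end{lemma}

\begin{proof}
Among the supports $E$ of dependencies with $c\notin L(E)$, choose one for which $L:=L(E)$ has maximal dimension. We shall use the following fact twice:
\begin{equation}\label{eq:union}
\text{if $\rho\in\R^{(T)}$ has support $G$ and $\textstyle\sum_t\rho_ta_t\in L$, then $E\cup G$ is the support of a dependency.}
\end{equation}
Indeed, write $\sum_t\rho_ta_t=\sum_t\kappa_ta_t$ with $\kappa$ supported in $E$, and add $s(\rho-\kappa)$, with $s>0$ small, to a dependency whose support is $E$.

The set $T_0=\{t:a_t\in L\}$ is closed and nonempty. It differs from $T$, because $L\ne X'$. Since $T$ is connected, $T_0$ is not open. So there are distinct points $t_k\notin T_0$, $k\ge1$, converging to some $t_0\in T_0$. By \eqref{eq:union} we may add $t_0$ to $E$, and this does not change $L$.

Let $M\supset L$ be a subspace of minimal dimension containing $a_{t_k}$ for infinitely many $k$, and keep only those $k$. Then
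\begin{equation}\label{eq:few}
\text{a proper subspace of $M$ containing $L$ contains $a_{t_k}$ for only finitely many $k$.}
\end{equation}
Some dependency has its support $G$ in $\{t_k:k\ge1\}$. By \eqref{eq:union}, $E\cup G$ is the support of a dependency, and $L\subsetneq L(E\cup G)\subset M$. The maximality of $L$ therefore gives $c\in M$.

Fix a norm on $X'/L$ and let $\pi$ be the quotient map. After passing to a subsequence, we have $\pi a_{t_k}/\|\pi a_{t_k}\|\to\pi e_0$ for some $e_0\in M\setminus L$.

Choose a finite, possibly empty, set $F\subset\{t_k:k\ge1\}$ such that $H:=L(E\cup F)$ has maximal dimension subject to $c,e_0\notin H$. We claim that $H$ is a hyperplane of $M$. Otherwise $H+\R c$ and $H+\R e_0$ are proper subspaces of $M$, and by \eqref{eq:few} some $a_{t_k}$ belongs to neither. Then $H+\R a_{t_k}$ is larger than $H$ and contains neither $c$ nor $e_0$, a contradiction.

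Hence $c-\theta e_0\in H$ for some $\theta\ne0$. Put $e=\theta e_0$ and $\gamma_k=\|\pi a_{t_k}\|/\theta$. Then (b) and (c) hold. For (a), take a dependency $\nu$ with support $E$ and change its sign if necessary.
\end{proof}

\begin{theorem}[Characterization of the universal objectives]\label{th:main}
Let $T$ be a continuum, $X\ne\{0\}$ a finite-dimensional subspace of $\C(T)$, and $c\in X'$. The following statements are equivalent:

{\rm(i)} $c$ is universal;

{\rm(ii)} $c\in Z(X)$;

{\rm(iii)} for every $h\in\C(T)$, $c$ is constant on the set of best uniform approximations to $h$ from $X$.

\noindent If they fail, then for every decreasing bijection $\Phi:(0,\infty)\to(0,\infty)$ there are $g\in\C(T)$ and $s_0>0$ such that the band $(g,2)$ is feasible and has the following properties. For $r=0$, $(\mathcal A)$ holds and $(\mathcal B)$ fails. For $r=-s$ with $0<s\le s_0$, every multiplier $\mu$ in $(\mathcal B)$ satisfies
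\begin{equation}\label{eq:blow}
\|\mu\|_1:=\sum_t|\mu_t|\ \ge\ \Phi(s).
\end{equation}
\end{theorem}

\begin{proof}
$[\mathrm{(ii)}\Longrightarrow\mathrm{(i)}]$ For a feasible band, $B(g,\varepsilon)$ is compact, so $c$ has a minimizer $\bar x$. Both cases of Lemma \ref{lem:alt} give $c\in\cone\Sigma(\bar x)$, since the support of a dependency contains a circuit. Now apply Lemma \ref{lem:contact}.

$[\mathrm{(ii)}\Longrightarrow\mathrm{(iii)}]$ We may assume $\delta:=\dist(h,X)>0$. The best approximations form the set $B(h-\delta,2\delta)$, and this band is not strictly feasible. By Lemma \ref{lem:alt}(ii), they all agree on a circuit $E$, and $c\in L(E)$.

$[\mathrm{(iii)}\Longrightarrow\mathrm{(ii)}]$ This is Haar's construction \cite{Haar}. Let $\nu$ be a dependency with support $E$, and suppose that $c\notin L(E)$. Take $z\in X$ vanishing on $E$, with $\|z\|\le1$ and $\langle c,z\rangle\ne0$. Take $\psi\in\C(T)$ with $\|\psi\|=1$ and $\psi=\sgn\nu$ on $E$, and put $h=\psi(1-|z|)$. For every $x\in X$,
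\[
\|\nu\|_1=\sum_t\nu_t\big(h(t)-x(t)\big)\le\|\nu\|_1\|h-x\|.
\]
Since $\|h\|\le1$ and $\|h-z\|\le1$, both $0$ and $z$ are best approximations, and (iii) fails.

$[\mathrm{(i)}\Longrightarrow\mathrm{(ii)}]$ Let $c\notin Z(X)$. We construct the band described in the last part of the theorem, using the objects of Lemma \ref{lem:dir}. By (c), we can write
\begin{equation}\label{eq:dec}
c=e+\sum_{t\in F}\rho_ta_t+l,\qquad l\in L(E).
\end{equation}
Choose signs $\sigma_t=\pm1$ for $t\in E\cup F$, with $\sigma_t=\sgn\nu_t$ on $E$ and $\sigma_t\rho_t\ge0$ on $F$. Again by (c), there is $z\in X$ vanishing on $E\cup F$ with $\langle c,z\rangle=\langle e,z\rangle=1$. By (b), $z(t_k)/\gamma_k\to1$. Discarding finitely many $t_k$, we assume that $z(t_k)\ne0$ for all $k\ge1$.

The set $P=E\cup F\cup\{t_k:k\ge1\}$ is closed. The continuous function
\[
\zeta(t)=|z(t)|+\dist(t,P)
\]
vanishes exactly on $E\cup F$, and $\zeta(t_k)=|z(t_k)|$. Let $R=\max_T\zeta$, and define
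\[
\tau(0)=0,\qquad \tau(u)=\min\{1,\ 2R\,\Phi^{-1}(1/(2u))\}\quad(u>0).
\]
Then $\tau$ is continuous, nondecreasing, and positive on $(0,\infty)$. The function $\eta=\zeta\,\tau(\zeta)/R$ takes values in $[0,1]$ and vanishes exactly on $E\cup F$. Since $z(t_k)\to z(t_0)=0$, it satisfies
\begin{equation}\label{eq:flat}
\eta(t_k)/|\gamma_k|\to0.
\end{equation}
Take $\psi\in\C(T)$ with $\|\psi\|=1$ and $\psi\equiv\sigma_t$ near each $t\in E\cup F$. Put
\[
h=\psi(1-\eta),\qquad g=h-1.
\]
Then $B(g,2)=\{x\in X:\|x-h\|\le1\}$. This set contains $0$, and the contact points of $0$ are exactly the points of $E\cup F$.

We first prove $(\mathcal A)$ for $r=0$. Let $x\in B(g,2)$. Then $\sigma_tx(t)\ge0$ on $E\cup F$. Since $\sum_t\nu_tx(t)=0$, the function $x$ vanishes on $E$. For large $k$ we have $\sigma_{t_0}x(t_k)\ge-\eta(t_k)$. Divide by $|\gamma_k|=\sigma_{t_0}\gamma_k$ and use (b) and \eqref{eq:flat} to get $\langle e,x\rangle\ge0$. Now \eqref{eq:dec} gives $\langle c,x\rangle\ge0$.

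So $0$ minimizes $c$ on $B(g,2)$. Since $c\notin L(E\cup F)$, Lemma \ref{lem:contact} shows that $(\mathcal B)$ fails for $r=0$.

Finally, let $0<s\le s_0:=1/(2R)$, and let $\mu$ satisfy $(\mathcal B)$ with $r=-s$. The inequality in $(\mathcal B)$ reads $\sum_t\mu_th(t)-\|\mu\|_1\ge-s$. As $|h|\le1-\eta$, it implies $\sum_t|\mu_t|\eta(t)\le s$. Put $u=1/(2\Phi(s))$, so that $\tau(u)=2Rs$. At each point, either $\zeta\le u$ or $\zeta\le R\eta/\tau(u)=\eta/(2s)$. Therefore
\[
1=\langle c,z\rangle\le\sum_t|\mu_t|\zeta(t)\le u\|\mu\|_1+\frac1{2s}\sum_t|\mu_t|\eta(t)\le\frac{\|\mu\|_1}{2\Phi(s)}+\frac12 ,
\]
which is \eqref{eq:blow}.
\end{proof}

\begin{remark}
The multipliers in \eqref{eq:blow} exist for every $s>0$. Indeed, the constraints at $N$ points with independent evaluations define a compact set. By compactness, finitely many further constraints exclude all its points with $\langle c,x\rangle\le-s$, and the classical Farkas lemma applies to this finite subsystem. So an asymptotic Farkas lemma survives, but no growth rate for its multipliers is valid for all bands.

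Connectedness cannot be omitted from Theorem \ref{th:main}: on a finite set $T$, every objective is universal.
\end{remark}

\section{Topological characterization of the index sets}

We say that $T$ has a \emph{free arc} if some open subset of $T$ is homeomorphic to $\R$. The next lemma shows that a single universal objective produces local coordinates on $T$.

\begin{lemma}\label{lem:chart}
Let $0\ne c\in Z(X)$, and let $t_0\in T$ satisfy $a_{t_0}\notin\R c$. Then $t_0$ has an open neighbourhood homeomorphic to a nondegenerate interval.
\end{lemma}

\begin{proof}
Complete $\{c,a_{t_0}\}$ to a basis of $X'$ by evaluations at the points of a set $F$, with $|F|=N-2$. The dual basis contains functions $x,y\in X$ that vanish on $F$ and satisfy
\[
\langle c,x\rangle=1,\quad x(t_0)=0,\qquad \langle c,y\rangle=0,\quad y(t_0)=1.
\]
We claim that $\varphi=x/y$ is injective on the open set $W=\{t:y(t)\ne0\}$. Suppose that $\varphi(t)=\varphi(t')=q$ with $t\ne t'$. Then the nonzero function $x-qy$ vanishes at the $N$ distinct points of $F\cup\{t,t'\}$. These points therefore contain a circuit $E$. Since $c\in L(E)$, we get $\langle c,x-qy\rangle=0$, whereas this number equals $1$. The claim follows.

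Choose an open set $U\ne T$ with $t_0\in U$ and $\overline U\subset W$. Then $\varphi$ maps $\overline U$ homeomorphically onto a compact set $C\subset\R$, and $\varphi(t_0)=0$. Take an interval $I=(-\delta,\delta)$ disjoint from $\varphi(\partial U)$.

The boundary bumping theorem \cite[Theorem 5.4]{Nad} states that, if $U$ is a nonempty proper open subset of a continuum, then every component of $\overline U$ meets $\partial U$. So every component of $C$ that meets $I$ is an interval containing $\delta$ or $-\delta$. There are at most two of them, and the one containing $0$ is nondegenerate. After decreasing $\delta$, only this one meets $I$. Then $\overline U\cap\varphi^{-1}(I)=U\cap\varphi^{-1}(I)$ is the required neighbourhood.
\end{proof}

\begin{theorem}[Mairhuber type theorem for one or two objectives]\label{th:top}
Let $T$ be a continuum. Let $u(T)$ be the supremum of the dimensions of the spaces of universal objectives, over all subspaces $X\subset\C(T)$ with $2\le\dim X<\infty$. Then
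\[
u(T)=\begin{cases}
\infty,&\text{if $T$ is homeomorphic to $[0,1]$ or to a circle},\\
1,&\text{if $T$ is homeomorphic to neither, but has a free arc},\\
0,&\text{if $T$ has no free arc}.
\end{cases}
\]
\end{theorem}

\begin{proof}
By Theorem \ref{th:main}, the space of universal objectives is $Z(X)$.

\emph{Upper bounds.} Suppose that $0\ne c\in Z(X)$. The evaluations span $X'$ and $N\ge2$, so $a_{t_0}\notin\R c$ for some $t_0$. By Lemma \ref{lem:chart}, $T$ has a free arc.

Suppose now that $\dim Z(X)\ge2$. No $a_t$ is zero, since otherwise $\{t\}$ would be a circuit with $L(\{t\})=\{0\}$. So for every $t$ there is a nonzero $c\in Z(X)$ with $a_t\notin\R c$. By Lemma \ref{lem:chart}, $T$ is a compact connected one-dimensional manifold, possibly with boundary. Hence it is an arc or a circle.

\emph{Lower bounds.} Algebraic polynomials on an interval, and trigonometric polynomials on a circle, form Haar spaces of arbitrarily large dimension.

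Now let $W\subset T$ be open and homeomorphic to $\R$. The set $T\setminus W$ is nonempty, as $T$ is compact. Collapsing it to a point gives a continuous surjection $q$ from $T$ onto a circle. Let $X$ consist of the functions $p\circ q$, where $p$ is a trigonometric polynomial of degree at most one, and let $c\ne0$ be the evaluation at a point of $T\setminus W$. Let $E$ be a circuit. If $q$ is injective on $E$, then $E$ has four points and $L(E)=X'$. Otherwise $E$ meets $T\setminus W$. In both cases $c\in L(E)$, so $c\in Z(X)$.
\end{proof}

For continua, Mairhuber's theorem says that $T$ is an arc or a circle when $Z(X)=X'$ and $N\ge2$. Theorem \ref{th:top} reaches this conclusion from $\dim Z(X)\ge2$, however large $N$ is, and shows that two is the least number for which this is true.

\begin{corollary}\label{cor:cube}
Let $T=[0,1]^d$ with $d\ge2$, or any other continuum without free arcs. Let $X\subset\C(T)$ satisfy $2\le\dim X<\infty$, and let $c\in X'$ be nonzero. Then:

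{\rm(i)} for some feasible band and some $r$, the cone $K(g,\varepsilon)$ is not closed regarding $\{(-c,-r)\}$, and the band can be chosen so that \eqref{eq:blow} holds with a prescribed $\Phi$;

{\rm(ii)} some continuous function has two best approximations from $X$ at which $c$ takes different values.
\end{corollary}

\begin{proof}
Combine Theorems \ref{th:main} and \ref{th:top} with the criterion of \cite{DGV}.
\end{proof}

\section{Characterization of the stable Farkas lemma for bands}

We return to an arbitrary locally convex space $X$. When $\mathbb AX$ is finite-dimensional, the following statement is essentially the Farkas form of the classical results in \cite{NS,MS}. It also shows that there are no examples with infinite-dimensional range.

\begin{proposition}[Stable Farkas lemma without qualification]\label{prop:stable}
Let $T$ be a continuum and let $\mathbb A:X\to\C(T)$ be a nonzero continuous linear operator. The following statements are equivalent:

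{\rm(i)} $K(g,\varepsilon)$ is $w^*$-closed for every feasible band;

{\rm(ii)} every $c\in X'$ is universal;

{\rm(iii)} $\mathbb AX$ is a finite-dimensional Haar space.
\end{proposition}

\begin{proof}
The equivalence of (i) and (ii) follows from the criterion of \cite{DGV}.

Suppose that $\mathbb AX$ is finite-dimensional. If $c$ does not vanish on $\ker\mathbb A$, then $(\mathcal A)$ and $(\mathcal B)$ are both false for every feasible band. The remaining objectives correspond to the linear functionals on $\mathbb AX$. So (ii) is equivalent to (iii) by Theorem \ref{th:main}.

Suppose that $\mathbb AX$ is infinite-dimensional. We must show that (ii) fails. By compactness, there is $t_0\in T$ such that the evaluations at the points of any neighbourhood of $t_0$ span an infinite-dimensional space. Choose $t_k\to t_0$ with $a_{t_1},a_{t_2},\dots$ linearly independent, and put $P=\{t_k:k\ge0\}$.

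The linear map $\lambda\mapsto\sum_{k\ge1}\lambda_ka_{t_k}$ from $\ell_1$ to $X'$ has a closed kernel and an infinite-dimensional range. By Baire's theorem, its range has uncountable algebraic dimension. As $\ell_1$ is spanned by its nonnegative elements, there is $\lambda\ge0$ such that
\[
c:=\sum_{k\ge1}\lambda_ka_{t_k}\notin\spn\{a_t:t\in P\}.
\]
Take $g=-\min\{1,\dist(\cdot,P)\}$ and $\varepsilon=2$. Then $0$ minimizes $c$ on $B(g,2)$, and its contact points are those of $P$. By Lemma \ref{lem:contact}, Farkas' lemma fails for $(g,2,c)$.
\end{proof}

\section{Applications}

\subsection{Approximation by polynomials of one variable}

\begin{corollary}\label{cor:one}
Let $X$ be the space of polynomials of degree less than $n$ on $[0,1]$, with $n\ge1$. For every feasible band, $K(g,\varepsilon)$ is closed, and every valid inequality $(\mathcal A)$ has a multiplier with at most $n$ nodes. In particular, the two closedness conditions of \cite[Section 6.2]{DGV} hold whenever the problem considered there is feasible.
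\end{corollary}

\begin{proof}
Since $X$ is a Haar space, Proposition \ref{prop:stable} applies. The bound on the number of nodes follows from Lemma \ref{lem:contact} and Carath\'eodory's theorem for cones.
\end{proof}

\subsection{Approximation by polynomials of several variables}

Let $T=[0,1]^d$ with $d\ge2$. Let $X=\Pi_n$ be the space of polynomials of total degree at most $n$, where $n\ge1$, and put $N=\dim\Pi_n$. For $g\in\C(T)\setminus\Pi_n$, define the \emph{critical width}
\[
\varepsilon_n(g)=2\dist(g,\Pi_n).
\]
Since $\Pi_n$ contains the constants, the band $(g,\varepsilon)$ is infeasible for $\varepsilon<\varepsilon_n(g)$ and strictly feasible for $\varepsilon>\varepsilon_n(g)$. At the critical width it is not strictly feasible. Its elements are then the polynomials $p+\varepsilon_n(g)/2$, where $p$ is a best approximation to $g$. The lower and upper contact sets of such an element are the sets on which $g-p=\|g-p\|$ and $g-p=-\|g-p\|$, respectively.

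By Lemma \ref{lem:alt}(i), Farkas' lemma can fail only at the critical width. Let
\[
\mathcal N_n(c)=\{g\in\C(T)\setminus\Pi_n:\ \text{Farkas' lemma fails for }(g,\varepsilon_n(g),c)\}.
\]
This set is invariant under the maps $g\mapsto sg+p$, with $s>0$ and $p\in\Pi_n$.

We use the familiar dependency given by a divided difference: $n+2$ collinear points are the support of a dependency whose signs alternate. The first result shows that a polynomial $g$ can already produce the worst possible failure.

\begin{proposition}[An extremal polynomial band]\label{prop:example}
Write $t=(\xi,y)\in[0,1]\times[0,1]^{d-1}$. Let $\mathsf T_{n+1}$ be the Chebyshev polynomial of degree $n+1$, let $m>n/2$ be an integer, and put
\[
g(\xi,y)=\mathsf T_{n+1}(2\xi-1)\big(1-(|y|^2/d)^m\big),
\]
where $|\cdot|$ is the Euclidean norm. Then $\varepsilon_n(g)=2$ and $B(g,2)=\{1\}$. Farkas' lemma holds for $(g,2,c)$ if and only if $\langle c,p\rangle$ depends only on the restriction of $p$ to the edge $y=0$. These objectives form a space of dimension $n+1$, which does not contain the integral.

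On the other hand, for every feasible band, Farkas' lemma holds for all the objectives in some space of dimension $n+1$.
\end{proposition}

\begin{proof}
Let $\xi_0<\dots<\xi_{n+1}$ be the points of $[0,1]$ at which $\mathsf T_{n+1}(2\xi-1)$ takes the alternating values $\sigma_i=\pm1$. There are weights $w_i>0$ such that $\sum_iw_i\sigma_ip(\xi_i,y)=0$ for all $p\in\Pi_n$ and all $y$.

If $\|g-p\|\le1$, then $\sigma_ip(\xi_i,y)\ge-(|y|^2/d)^m$ for each $i$. Together with the preceding identity, this gives $p(\xi_i,y)=O(|y|^{2m})$ on $[0,1]^{d-1}$. Since $2m>n$, each $p(\xi_i,\cdot)$ is zero, and so $p=0$. Thus $0$ is the unique best approximation, $\varepsilon_n(g)=2$, and $B(g,2)=\{1\}$.

The contact points form the circuit $E=\{(\xi_i,0):0\le i\le n+1\}$, with the signs of its dependency. Hence $\cone\Sigma(1)=L(E)$, and Lemma \ref{lem:contact} gives the characterization. The integral is not in $L(E)$, since it does not annihilate the first coordinate of $y$.

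For the last assertion, a strictly feasible band is covered by Lemmas \ref{lem:contact} and \ref{lem:alt}(i). Otherwise, take $E$ as in Lemma \ref{lem:alt}(ii). Every $c\in L(E)$ is constant on $B(g,\varepsilon)$, and Farkas' lemma holds for it by Lemma \ref{lem:contact}. The evaluations at any $n+1$ distinct points are independent on $\Pi_n$, so $\dim L(E)\ge n+1$.
\end{proof}

Finally, we ask how common the failure is. The answer depends on the smoothness of $g$. Part (i) below is a variant of the known density results for strongly unique approximations \cite{NuS,KP}, and is included for contrast. The count of contact points in part (ii) is the local reduction argument of semi-infinite programming \cite{HK}.

\begin{theorem}[Generic validity and generic failure]\label{th:generic}
Let $T=[0,1]^d$ with $d\ge2$.

{\rm(i)} For each $n\ge1$, there is a dense open subset of $\C(T)$ that is disjoint from $\mathcal N_n(c)$ for all $c\in\Pi_n'$.

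{\rm(ii)} For each $n\ge1$ and each nonzero $c\in\Pi_n'$, the set $\mathcal N_n(c)$ contains a $\C^2$-neighbourhood of some $\C^\infty$ function.

{\rm(iii)} Let $c$ be a nonzero linear functional on the space of all polynomials, for instance the integral, and let $2\le k\le\infty$. For all $g$ in a residual subset of $\C^k(T)$, we have $g\in\mathcal N_n(c)$ for infinitely many $n$, and $g\notin\mathcal N_n(c)$ for infinitely many $n$.
\end{theorem}

\begin{proof}
(i) Let $\mathcal D_n$ be the set of those $g\in\C(T)$ which have a best approximation $p$ such that the error $\phi=g-p$ satisfies
\[
\sum_{i=1}^Nw_i\phi(t_i)a_{t_i}=0,\qquad |\phi(t_i)|=\|\phi\|,\qquad w_i\ge0,\qquad\sum_{i=1}^Nw_i=1,
\]
for some points $t_1,\dots,t_N$, not necessarily distinct, and some weights $w_i$. This set contains $\Pi_n$ and is invariant under the maps $g\mapsto sg+p$ above. It is closed, by compactness of $T$, of the simplex of weights, and of bounded closed subsets of $\Pi_n$.

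Let $g\notin\mathcal D_n$. Apply Lemma \ref{lem:alt}(ii) to a minimizer of $c$ at the critical width, obtaining a set $E$. If $\dim L(E)<N$, then Carath\'eodory's theorem would give $g\in\mathcal D_n$. So $L(E)=\Pi_n'$, and $g\notin\mathcal N_n(c)$ by Lemma \ref{lem:contact}.

It remains to approximate a given $g\notin\Pi_n$ by functions outside $\mathcal D_n$. By invariance, we may assume that $\|g\|=1$ and that $0$ is a best approximation. Lemma \ref{lem:alt}(ii) gives a dependency $\nu$ with support $E$ such that $g(t)=\sigma_t:=\sgn\nu_t$ on $E$. Fix $\delta\in(0,1)$ and choose disjoint relatively open neighbourhoods $W_t$ of the points $t\in E$, with $|g-\sigma_t|<\delta$ on $W_t$. Define $\sigma$ on their union $W$ by $\sigma=\sigma_t$ on $W_t$.

We claim that $0$ is interior to $\co\{\sigma(b)a_b:b\in W\}$. Otherwise some nonzero $p\in\Pi_n$ satisfies $\sigma p\ge0$ on $W$. Fix $s>0$ so small that $(1-s)t+sT\subset W_t$ for all $t\in E$. Since $\Pi_n$ is invariant under affine substitutions,
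\[
\sum_{t\in E}\nu_t\,p\big((1-s)t+sb\big)=0\qquad(b\in T).
\]
Each term is nonnegative, so $p$ vanishes on a cube, a contradiction.

Hence $0$ is interior to $\co\{\sigma(b)a_b:b\in P\}$ for some finite set $P\subset W$. This persists under small movements of the points. So we may assume that the evaluations at any $N$ points of $P$ are independent. Take a continuous $\chi:T\to[0,1]$, with compact support in $W$, that equals $1$ exactly on $P$. Put
\[
\tilde g=(1-\chi)(1-\delta)g+\chi\sigma .
\]
Then $\|\tilde g-g\|\le\delta$, $\tilde g=\sigma$ on $P$, and $|\tilde g|<1$ elsewhere. If $\|\tilde g-p\|\le1$, then $\sigma p\ge0$ on $P$, which forces $p=0$. So $0$ is the only best approximation to $\tilde g$, and its contact points are those of $P$. By the independence of any $N$ of them, $\tilde g\notin\mathcal D_n$.

\smallskip
(ii) We first select the contact points. Write $t=(\xi_1,\dots,\xi_d)$. The polynomials $(\xi_j-s)q$, with $1\le j\le d$, $0<s<1$ and $q\in\Pi_{n-1}$, span $\Pi_n$. So $c$ is nonzero on one of them, and after renumbering the coordinates we may assume that $j=2$. Choose a set $E$ of $n+2$ points of $(0,1)^d$ that lie on a line parallel to the first axis and have $\xi_2=s$. Let $\nu$ be a dependency with support $E$, and put
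\[
X_1=\{p\in\Pi_n:p=0\text{ on }E\},\qquad X_2=\{p\in X_1:\nabla p=0\text{ on }E\},\qquad m=\dim X_2.
\]
Then $\dim L(E)=|E|-1$, and $c$ does not vanish identically on $X_1$.

If $n=1$, then $X_2=\{0\}$, and we put $F=\emptyset$. If $n\ge2$, then $m\ge1$, and the elements $\xi_2-s$ and $\xi_1(\xi_2-s)$ of $X_1$ are independent modulo $X_2$. Hence $\dim(X_1\cap\ker c)\ge m+1$. In this case we choose a set $F$ of $m+1$ points of $(0,1)^d$ such that
\begin{itemize}
\item their evaluations are independent on $X_1\cap\ker c$, and
\item any $m$ of their evaluations are independent on $X_2$.
\end{itemize}
This is possible, because it suffices to avoid the zero sets of finitely many nonzero polynomials in the coordinates of the points. The first condition implies $F\cap E=\emptyset$. The second gives numbers $\rho_b\ne0$ such that $\sum_{b\in F}\rho_bp(b)=0$ for all $p\in X_2$.

Put $P=E\cup F$, with signs $\sigma_b=\sgn\nu_b$ on $E$ and $\sigma_b=\sgn\rho_b$ on $F$. In both cases, $n=1$ and $n\ge2$, we have
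\begin{gather}
\dim\big(\R c+L(P)\big)=(|E|-1)+1+|F|=|P|,\label{eq:rank}\\
p\in X_2\ \text{ and }\ \sigma_bp(b)\ge0\text{ for all }b\in F\quad\Longrightarrow\quad p=0.\label{eq:kill}
\end{gather}

Choose $h\in\C^\infty(T)$ with $|h|<1$ outside $P$ and $h(t)=\sigma_b(1-|t-b|^2)$ near each $b\in P$. Suppose that $p\in\Pi_n$ and $\|h-p\|\le1$. Then $\sigma_bp(b)\ge0$ on $P$, and the dependency $\nu$ forces $p=0$ on $E$. So $h-p$ has an interior extremum at each point of $E$, whence $p\in X_2$. By \eqref{eq:kill}, $p=0$. Thus $0$ is the unique best approximation to $h$, and $\dist(h,\Pi_n)=1$.

Assume, for a contradiction, that $g_j\to h$ in $\C^2(T)$ with $g_j\notin\mathcal N_n(c)$. For large $j$ we have $g_j\notin\Pi_n$. Let $p_j+\varepsilon_n(g_j)/2$ minimize $c$ on $B(g_j,\varepsilon_n(g_j))$, and let $P_j$ be its set of contact points. The sequence $(p_j)$ is bounded and its cluster points are best approximations to $h$. So $p_j\to0$, and $\phi_j:=g_j-p_j\to h$ in $\C^2(T)$.

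The set $P_j$ is the set of maximizers of $|\phi_j|$, so its points approach $P$. Fix small disjoint balls centred at the points $b\in P$. For large $j$, they cover $P_j$, and $\sigma_b\phi_j$ is positive and strictly concave on the ball centred at $b$. Therefore each ball contains at most one point of $P_j$. Add to $P_j$ the centres of the balls that contain none. This gives sets $\tilde P_j\supset P_j$ with $|P|$ points, which converge point by point to $P$.

By Lemma \ref{lem:alt}(ii), $P_j$ contains the support of a dependency. By Lemma \ref{lem:contact}, $c\in L(P_j)$. Hence
\[
\dim\big(\R c+L(\tilde P_j)\big)\le|P|-1 .
\]
Since rank is lower semicontinuous, this contradicts \eqref{eq:rank}.

\smallskip
(iii) Suppose that, for all large $n$, $\mathcal O_n$ is a nonempty open subset of $\C^k(T)$ that is invariant under the maps $g\mapsto sg+p$, with $s>0$ and $p\in\Pi_n$. Letting $s\to0$, we see that the closure of $\mathcal O_n$ contains $\Pi_n$. Polynomials are dense in $\C^k(T)$, so $\bigcup_{n\ge n_0}\mathcal O_n$ is open and dense for every $n_0$. Thus a residual set of functions belongs to infinitely many $\mathcal O_n$.

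Apply this first to the interior of $\mathcal N_n(c)\cap\C^k(T)$ in $\C^k(T)$. It is nonempty by (ii), as soon as $c$ is nonzero on $\Pi_n$. Then apply it to $\C^k(T)\setminus\mathcal D_n$, which is open and nonempty by the proof of (i).
\end{proof}

By part (i) and Baire's theorem, a generic continuous $g$ satisfies Farkas' lemma in every degree, for every objective and every feasible width. Part (iii) shows that this is false for a generic $g$ of class $\C^2$, and also that ``infinitely many degrees'' cannot be replaced there by ``all large degrees''. We do not settle the intermediate case of $\C^1(T)$.

\end{document}
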